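\documentclass[oribibl]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\nit}[1]{\mathit{#1}}
\newcommand{\dpm}{Datalog$^\pm$}
\newcommand{\md}{\textsf{MagicD}$^+$}
\newcommand{\mn}{\textsf{MagicN}}
\newcommand{\QAA}{\textsf{SChQA}}
\newcommand{\ch}{\mathit{chase}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\mg}{\mathit{mg}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\bx}{\hfill$\blacksquare$}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1:}\ }

\begin{document}
\pagestyle{plain}

\title{Passing Nulls Sideways in Weakly-Sticky \dpm: Limits of Closure and Tractability without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Milani and Bertossi proposed the \emph{joint-weakly-sticky} (JWS) programs as a class that contains weakly-sticky \dpm, has tractable query answering (QA), and is closed under magic-sets rewriting. We observe that their rewriting, with full sideways information passing, can lose answers that depend on joins over nulls. We then ask whether any such class exists for the standard, answer-preserving form of the rewriting. It does not. Under every full strategy that follows the available bindings, a fixed set of five sticky rules is rewritten into rules with undecidable QA. Four inclusion dependencies suffice if the left-to-right rewriting is applied twice. Closure turns out to be unnecessary, however. For every JWS program and every strategy, a chase with resumptions on the rewritten program answers the original query in polynomial time in data. We give three conditions under which it also answers all other conjunctive queries over the rewritten program, and show that dropping any one of them allows undecidability. Finally, a tractable closed class containing JWS does exist if only values from syntactically finite positions are passed.
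\end{abstract}

\section{Introduction}

In ontology-based data access, a query is answered from a database together with rules that describe what the database leaves implicit. The rules of \dpm\ may have existentially quantified variables ($\exists$-variables) in their heads, and the \emph{chase} satisfies them by inventing nulls. The chase may be infinite, and conjunctive query answering (QA) is undecidable in general. One therefore works inside a well-behaved class, such as that of \emph{sticky} or \emph{weakly-sticky} (WS) programs~\cite{cgp}. These two classes are notable for allowing joins over nulls in an infinite chase.

\emph{Magic-sets} rewriting~\cite{br} makes bottom-up evaluation sensitive to the query. It adds rules that compute the \emph{calls} of a top-down evaluation, and restricts the original rules to answering those calls. A \emph{sideways information passing strategy} (SIPS) decides in which order the atoms of a body are called, and which known values are handed to them. A \emph{full} SIPS hands over all known values.

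Milani and Bertossi~\cite{mb} combined the two ideas. Their bottom-up algorithm \QAA\ comes with guarantees only inside certain classes, so they looked for a class that (i) is closed under magic-sets rewriting, (ii) contains WS, and (iii) has efficient QA. They proposed the \emph{joint-weakly-sticky} (JWS) programs, with a rewriting called \md\ and full SIPSs. Closure is also a main claim of the extended version~\cite{bm}. The first example of~\cite{mb} reveals a difficulty.

\begin{example}\label{ex:intro}
Let $\PP$ have the database $\{r(a,b)\}$ and the sticky rules
\[
r(X,Y)\rightarrow\exists Z\,r(Y,Z),\qquad r(X,Y),r(Y,Z)\rightarrow s(X,Y,Z).
\]
The chase contains $r(b,\zeta_1)$, $r(\zeta_1,\zeta_2)$ and $s(b,\zeta_1,\zeta_2)$, so the query $\exists Y,Z\,s(b,Y,Z)$ is true. After applying \md\ as described in~\cite{mb}, with a full SIPS, it is false. The null $\zeta_1$ is passed sideways, and the rewritten program cannot answer that call (see Example~\ref{ex:loss}).\bx
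\end{example}

The rewriting is easily corrected with known ideas, and we call the corrected version \mn. The closure argument does not carry over, because it relies on nulls never reaching the bound positions of adorned predicates. This leads to our question: \emph{can a class satisfy (i)--(iii) when nulls are correctly passed sideways, and is such a class needed?} Our results are as follows.

\begin{itemize}
\item[(A)] No class with decidable QA that contains the sticky programs is closed under \mn\ with a full SIPS that is \emph{connected}, i.e.\ that prefers atoms with a bound variable. For the full left-to-right SIPS, it is enough that the class contains the inclusion dependencies (Theorem~\ref{th:undec}, Corollary~\ref{co:noclass}).
\item[(B)] The optimization can be used anyway. For every JWS program and every SIPS, a variant of \QAA\ on the rewritten program answers the original query in polynomial time in data. The number of atoms it generates is polynomial in the number of database facts that match a call (Theorem~\ref{th:main}).
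\item[(C)] The rewriting of a JWS program has tractable QA for \emph{all} conjunctive queries under three conditions: no body atom repeats a variable, the SIPS is full, and marked join variables not bound by the head are first evaluated at syntactically finite positions (Theorem~\ref{th:all}). Without any one of them, QA can be undecidable.
\item[(D)] Requirements (i)--(iii) can be met if the SIPS passes only constants of the rules and query, and values from syntactically finite positions (Theorem~\ref{th:closed}).
\end{itemize}

Magic-sets for existential rules were introduced by Alviano et al.~\cite{alviano} with an application to shy programs. Their work is the source of the idea of discarding a rule when an $\exists$-variable is bound. The program in Example~\ref{ex:intro} is not shy, and our observation concerns only the description in~\cite{mb}. Benedikt, Motik and Tsamoura~\cite{bmt,tm} give correct rewritings that pass Skolem terms, even in the presence of equality. Their rewritings preserve chase termination, and their QA method is for terminating programs. Results (A) and (B) address the non-terminating case. Restricting the SIPS to obtain closure, as in (D), has a precedent for stratified negation~\cite{alvz}. Finally, \cite[Appendix~F.2]{mb} notes that a partial SIPS can destroy stickiness of the chase, and suggests without a full proof that a modified \QAA\ still applies. Result (B) proves a statement of that kind. We know of no earlier result showing that magic-sets rewriting can destroy decidability of QA for existential rules.

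Section~\ref{sec:prel} fixes the terminology, and Section~\ref{sec:magic} defines \mn. Section~\ref{sec:undec} presents (A), Section~\ref{sec:qa} presents (B) and (C), and Section~\ref{sec:closed} presents (D). All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}

A \emph{rule} $\sigma$ has the form $A_1,\ldots,A_n\rightarrow\exists\bar Z\,H$, with $n\geq0$, where the $A_i$ and $H$ are atoms over variables and constants. The variables of $H$ outside $\bar Z$ must occur in the body, and form the \emph{frontier} $\bar X$. A variable is \emph{repeated} if it occurs more than once in the body. A rule is \emph{rectified} if no variable occurs twice in a single body atom (cf.~\cite{ullman}). An \emph{inclusion dependency} is a constant-free rule with one body atom, in which neither atom contains a variable twice. A program $\PP$ consists of a finite set of rules $\PP^r$ and a finite set $D$ of facts over constants.

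We use the Skolem chase~\cite{marnette}. Each $\exists$-variable $Z$ has its own function symbol $f_Z$. A \emph{trigger} on a set $I$ of ground atoms is a pair $(\sigma,\theta)$ such that $\theta$ maps the body of $\sigma$ into $I$. Its \emph{result} is $\theta(H)$, where $\theta(Z):=f_Z(\theta(\bar X))$. The least superset of $D$ closed under results of triggers is $\ch(\PP)$.

A \emph{null} is a ground term other than a constant. A term \emph{occurs} in an atom if it is one of its arguments. A null determines the result of every trigger that invents it, which we call its \emph{birth atom}. A null cannot be copied before it is invented, so:
\begin{itemize}
\item[$(*)$] A set of atoms generated from $D$ by triggers contains the birth atom of each null that occurs in it.
\end{itemize}

Constants have \emph{depth} $0$. The depth of $f_Z(\bar t)$ is one more than the largest depth in $\bar t$, or $1$ if $\bar t$ is empty. Given a parameter $d$, terms of depth at most $d$ are \emph{shallow} and the others are \emph{deep}. For a conjunctive query (CQ) $\QQ$, let $\ans_d(\QQ,\PP)$ be the set of answers to $\QQ$ in $\ch(\PP)$ that consist of shallow terms. Thus $\ans_0(\QQ,\PP)$ is the usual set of certain answers. The number of variables of $\QQ$ is $M_\QQ$.

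\subsubsection{Sticky, WS and JWS Programs.}
Variables and positions are \emph{marked} by applying the following steps exhaustively. A body variable is marked if it is missing from the head, or occurs there at a marked position. A position is marked if a marked variable occurs at it in some body. Consequently:
\begin{itemize}
\item[$(**)$] An unmarked position in a body holds a constant or an unmarked variable. An unmarked body variable occurs in the head, and only at unmarked positions there.
\end{itemize}

For an $\exists$-variable $Z$, let $T(Z)$ be the least set that contains the head positions of $Z$, and the head positions of every frontier variable whose body positions all lie in $T(Z)$. The \emph{existential dependency graph}~\cite{kr} has an edge from $Z$ to $Z'$ if the rule of $Z'$ has a frontier variable whose body positions all lie in $T(Z)$. A position is \emph{finite-existential} if it lies in no $T(Z)$ with $Z$ on, or reachable from, a cycle.\footnote{The wording in~\cite{mb} excludes only variables on a cycle. Those reachable from a cycle must also be excluded for the positions to be finite. Using only frontier variables for the edges can only enlarge the resulting class.}

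A program is \emph{sticky} if no marked variable is repeated. It is \emph{JWS} if every marked repeated variable has a body occurrence at a finite-existential position. WS is defined in the same way with the finite-rank positions of~\cite{fagin}, which include all positions of predicates that occur in no head. Sticky programs are WS, and WS programs are JWS~\cite{mb}.

\subsubsection{Stickiness of the Chase.}
Fix $d$ and a set $F$ of terms. A term is \emph{$F$-named} if it is shallow or belongs to $F$. An \emph{$F$-trigger} is a trigger that gives $F$-named values to all repeated variables. Let $\ch_F(\PP)$ be the closure of $D$ under results of $F$-triggers. It grows with $F$, and equals $\ch(\PP)$ when $F$ contains all terms.

\begin{definition}\em
A program $\PP$ is \emph{$d$-sticky} if every $A\in\ch(\PP)$ belongs to $\ch_F(\PP)$, where $F$ is the set of terms occurring in $A$.\bx
\end{definition}

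This notion covers the semantic classes of~\cite{mb}, read over the Skolem chase. In the largest of them, \emph{GSCh}, the value of a repeated variable either occurs at a position that holds finitely many terms, or persists in all atoms derived from that step. Such a program is $d$-sticky when $d$ bounds the depth of the terms at those positions. For JWS programs, $d$ can be read off the rules.

\begin{lemma}\label{lm:jws}\em
Let $d$ be at least the number of $\exists$-variables of $\PP$.
\begin{itemize}
\item[(a)] All terms at finite-existential positions in $\ch(\PP)$ are shallow.
\item[(b)] If $\PP$ is JWS, every $A\in\ch(\PP)$ belongs to $\ch_F(\PP)$, where $F$ is the set of terms at unmarked positions of $A$. In particular, $\PP$ is $d$-sticky.\bx
\end{itemize}
\end{lemma}

\section{Magic-Sets with Nulls as Bindings}\label{sec:magic}

An \emph{adornment} $\alpha$ of a predicate $p$ declares each position bound ($b$) or free ($f$). For a $p$-atom $A$, the \emph{magic atom} $\mg^\alpha(A)$ has the fresh predicate $\mg\_p^\alpha$ and the bound arguments of $A$. We say that $A$ \emph{matches} this atom.

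For each rule and each adornment of its head, a SIPS gives an order $A_1,\ldots,A_n$ of the body and adornments $\beta_1,\ldots,\beta_n$. A position of $A_i$ may be bound only if it holds a constant or an \emph{available} variable, i.e.\ one that occurs at a bound head position or in $A_1,\ldots,A_{i-1}$. The query is treated as a body with no bound head position. A SIPS is \emph{full} if it binds every position that may be bound, and \emph{left-to-right} if it keeps the written order. It is \emph{connected} if the next atom contains an available variable whenever some remaining atom does.

\begin{example}\label{ex:loss}
(ex.~\ref{ex:intro} cont.) \md\ \cite[Section~7 and Appendix~D]{mb} keeps a separate copy of $r$ for each adornment, and discards a rule when its $\exists$-variable is bound. Hence $r^{\nit{fb}}$ and $r^{\nit{bb}}$ receive only extensional data, that is, at most $(a,b)$. With a full SIPS, the existential rule for $r^{\nit{bf}}$ is
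\[
\mg\_r^{\nit{bf}}(Y),\ r^{\nit{fb}}(X,Y)\rightarrow\exists Z\,r^{\nit{bf}}(Y,Z),
\]
so $r^{\nit{bf}}$ holds at most $(a,b)$ and $(b,\zeta_1)$. Depending on the order, the rule for $s^{\nit{bff}}$ contains either $r^{\nit{bf}}(X,Y),r^{\nit{bf}}(Y,Z)$ or $r^{\nit{ff}}(Y,Z),r^{\nit{bb}}(X,Y)$. Neither conjunction holds with $X=b$, and the answer is lost.\bx
\end{example}

The remedy is to let all adornments share one copy of each predicate and one supply of nulls, as in~\cite{bmt}.

\begin{definition}\label{df:magic}\em
Given $\PP$, $\QQ$ and a SIPS, \mn\ returns the program $\PP_m$ with database $D$ and the following rules.
\begin{enumerate}
\item For the ordered query $A_1,\ldots,A_n$, it has the \emph{magic rules}
\[
A_1,\ldots,A_{i-1}\rightarrow\mg^{\beta_i}(A_i)\qquad(1\le i\le n).
\]
\item For each magic predicate $\mg\_p^\alpha$ that gets introduced, take each rule $\sigma$ whose head $H$ is a $p$-atom with no $\exists$-variable at a position bound by $\alpha$. With the \emph{guard} $g:=\mg^\alpha(H)$ and the ordered body $A_1,\ldots,A_n$, add the magic rules
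\[
g,A_1,\ldots,A_{i-1}\rightarrow\mg^{\beta_i}(A_i)\qquad(1\le i\le n).
\]
If $\sigma$ has no $\exists$-variable, also add $g,A_1,\ldots,A_n\rightarrow H$. Otherwise add
\[
g,A_1,\ldots,A_n\rightarrow\nit{fire}_\sigma(\bar X),\qquad
\nit{fire}_\sigma(\bar X)\rightarrow\exists\bar Z\,H.
\]
The last rule is shared by all adornments and keeps the Skolem symbols of $\sigma$.
\end{enumerate}
The \emph{calls} form the least set of magic atoms that is closed under the magic rules when their non-magic atoms are evaluated in $\ch(\PP)$.\bx
\end{definition}

Predicates introduced by a rewriting are fresh and never have extensional data. The other predicates form the \emph{original schema}. The next statement is the usual correctness property of magic-sets, adapted to this setting.

\begin{proposition}\label{pr:correct}\em
For every program, CQ and SIPS:
\begin{itemize}
\item[(a)] The magic atoms in $\ch(\PP_m)$ are exactly the calls.
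\item[(b)] An atom over the original schema is in $\ch(\PP_m)$ if and only if it is in $D$, or it is in $\ch(\PP)$ and matches a call.
\item[(c)] Every initial segment of the ordered query, including $\QQ$ itself, has the same satisfying assignments in $\ch(\PP_m)$ and in $\ch(\PP)$.\bx
\end{itemize}
\end{proposition}

Passing nulls can be essential for the optimization to have any effect.

\begin{example}\label{ex:gain}
Take the rules $\nit{emp}(X)\rightarrow\exists Z\,\nit{boss}(X,Z)$ and $\nit{boss}(X,Y)\rightarrow\nit{emp}(Y)$, a database of employees that includes $a$, and the query $\exists Y(\nit{boss}(a,Y)\wedge\nit{emp}(Y))$. With the full left-to-right SIPS, $\PP_m$ derives only two atoms over the original schema, $\nit{boss}(a,\zeta)$ and $\nit{emp}(\zeta)$. If $Y$ is not passed to $\nit{emp}$, then $\nit{emp}$ is called with a free argument, and the whole infinite chase is derived for every employee.\bx
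\end{example}

\section{Undecidability of the Rewritten Programs}\label{sec:undec}

Stickiness restricts complete derivations, since a joined value has to survive to the end. Calls also arise from attempts at derivations that are never completed, and magic rules forget values along the way. This is enough to run a counter machine.

Three inclusion dependencies supply the numbers and the counter operations:
\begin{align}
\nit{next}(O_1,O_2,X,Y)&\rightarrow\exists Z\,\nit{next}(O_1,O_2,Y,Z),\label{r:next}\\
\nit{next}(O_1,O_2,X,Y)&\rightarrow\nit{op}(O_1,X,Y),\label{r:inc}\\
\nit{next}(O_1,O_2,X,Y)&\rightarrow\nit{op}(O_2,Y,X).\label{r:dec}
\end{align}
The tuples $\bar C=(U,X,Y)$ and $\bar C'=(U',X',Y')$ stand for configurations, each with a state and two counters. The transition table is an extensional predicate $\delta$. We write $\nit{Move}$ for the list of atoms
\[
\delta(U,O_1,O_2,U'),\ \nit{op}(O_1,X,X'),\ \nit{op}(O_2,Y,Y').
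\]

\begin{example}\label{ex:machine}
Add to (\ref{r:next})--(\ref{r:dec}) the rules
\begin{gather}
\nit{Move}\rightarrow\nit{step}(\bar C,\bar C',O_1,O_2),\label{r:step}\\
\begin{aligned}
&\nit{step}(\bar C,\bar C',O_1,O_2),\ \nit{run}(\bar C',W,W,W,W,W,W)\\
&\hspace{4cm}\rightarrow\nit{run}(\bar C,\bar C',O_1,O_2,W).
\end{aligned}\label{r:run}
\end{gather}
Both keep all their variables, and no position of $\nit{step}$ or $\nit{run}$ gets marked. Since the other rules have no repeated variables, the five rules are sticky. However, calling $\nit{run}$ with its first three positions bound produces the magic rule
\[
\mg\_\nit{run}(\bar C),\ \nit{step}(\bar C,\bar C',O_1,O_2)\rightarrow\mg\_\nit{run}(\bar C'),
\]
which computes the reachable configurations.\bx
\end{example}

The repeated variable $W$ is only one of several ways to obtain this effect.

\begin{theorem}\label{th:undec}\em
In each of the following cases, there are fixed rules, a fixed query for each application of \mn, and a fixed fact $G$ over the original schema, such that it is r.e.-complete whether the rewritten rules and a given database entail $G$.
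\begin{itemize}
\item[(a)] The rules are the sticky rules (\ref{r:next})--(\ref{r:run}), and the SIPS is any full and connected one.
\item[(b)] The rules are sticky and rectified, and the SIPS is a suitable left-to-right one that is not full.
\item[(c)] The rules are WS and rectified, and the SIPS is full and left-to-right.
\item[(d)] The rules are four inclusion dependencies, and \mn\ is applied twice with the full left-to-right SIPS.\bx
\end{itemize}
\end{theorem}

A closed class that contains the initial programs also contains the rewritten ones. We immediately obtain the following.

\begin{corollary}\label{co:noclass}\em
Let $\mc{K}$ be a class of programs with decidable QA. If $\mc{K}$ contains all sticky programs, it is not closed under \mn\ for any full and connected SIPS. If $\mc{K}$ contains all programs whose rules are inclusion dependencies, it is not closed under \mn\ for the full left-to-right SIPS.\bx
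\end{corollary}

The second statement applies to the linear, guarded, sticky, WS and JWS classes, and to all their decidable extensions. In particular, no finer method of selecting finite positions can restore closure while keeping QA decidable.

\section{Query Answering without Closure}\label{sec:qa}

Membership in a class is a guarantee about all queries, whereas $\PP_m$ is built for a single one. We exploit this with a variant of \QAA~\cite{mb}, whose technique of freezing and resumption goes back to Leone et al.~\cite{leone}. The variant freezes shallow nulls, where \QAA\ freezes the nulls at selected positions.

Given a set of \emph{frozen} terms, two atoms are \emph{isomorphic} if a bijection between their non-frozen arguments turns one into the other.

\medskip
\noindent\textbf{Algorithm $\QAA_d$.} The inputs are a program, a CQ and a number $m$.
\begin{description}
\item[Step 1:] Let $I:=D$, and declare all shallow terms frozen.
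\item[Step 2:] While some trigger on $I$ has a result that is not isomorphic to any atom of $I$, add that result to $I$.
\item[Step 3:] Perform $m$ \emph{resumptions}. Each one freezes all terms occurring in $I$ and then repeats Step~2.
\item[Step 4:] Output the answers to the CQ in $I$ that consist of shallow terms.
\end{description}

The algorithm terminates and is sound on every program. By Theorem~\ref{th:undec}, no computable choice of $m$ makes it complete for all queries over rewritten sticky programs. For the intended query, $M_\QQ$ resumptions suffice.

\begin{theorem}\label{th:main}\em
Let $\PP$ be $d$-sticky; for instance, let it be JWS with at most $d$ $\exists$-variables. Let $\PP_m$ be its rewriting for a CQ $\QQ$ under an arbitrary SIPS. Then $\QAA_d$ on $\PP_m$ and $\QQ$, with $M_\QQ$ resumptions, returns $\ans_d(\QQ,\PP)$. Every atom that it adds over the original schema matches a call.

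For fixed $\PP^r$, $\QQ$, SIPS and $d$, the running time is polynomial in $|D|$, and the number of added atoms is polynomial in the number of facts of $D$ that match a call.\bx
\end{theorem}

The reason is that a value passed sideways comes from a join. In a suitable derivation of an answer, the only deep values that are joined are values of query variables. The calls needed for that derivation therefore carry no other deep values. The unbounded computations of Section~\ref{sec:undec} take place among the remaining calls, and may be cut off.

We next ask when $\PP_m$ can be queried freely. A SIPS is \emph{cautious} if, in every rule and for every adornment, each marked repeated variable outside the guard occurs at a finite-existential position in the first body atom that contains it. For sticky programs every SIPS is cautious. For other JWS programs a cautious order need not exist.

\begin{theorem}\label{th:all}\em
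Let $\PP$ be a JWS program with rectified rules and at most $d$ $\exists$-variables. Let $\PP_m$ be its rewriting for $\QQ$ under a full and cautious SIPS. Let $w$ be the largest arity in $\PP^r$ and $\QQ$, and $v$ the largest number of variables in a rule of $\PP^r$.

For every CQ $\QQ'$ with $\ell$ atoms over the schema of $\PP_m$, algorithm $\QAA_d$ with $\ell(M_\QQ+w+v)$ resumptions returns $\ans_d(\QQ',\PP_m)$. Hence QA over $\PP_m$ takes polynomial time in data.\bx
\end{theorem}

The constructions for Theorem~\ref{th:undec}(a), (b) and (c) violate, respectively, only rectification, only fullness, and only cautiousness. So none of the three hypotheses can be removed. In case (d), the first rewriting satisfies all three. Its output is tractable, but rewriting that output once more makes QA undecidable.

\section{Closure under Finite Bindings}\label{sec:closed}

A SIPS is \emph{finitary} if every variable that it binds in an atom occurs in the guard, or at a finite-existential position of an earlier atom. Let $\mc{T}$ be the class of rule sets for which, for every fixed $d$ and CQ, $\ans_d$ can be computed in polynomial time in the database. This is a semantic class, and it has tractable QA by definition.

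\begin{theorem}\label{th:closed}\em
The class $\mc{T}$ contains all JWS rule sets and is closed under \mn\ with finitary SIPSs.\bx
\end{theorem}

The proof evaluates the magic rules as a Datalog program on top of CQ answers from $\PP$. For rules that derive only tuples of constants, this is the idea behind dyadic existential rules~\cite{gmm}. Closure has a cost: in Example~\ref{ex:gain}, a finitary SIPS cannot pass $Y$, and the rewriting saves nothing.

\section{Conclusion and Future Research}

For an answer-preserving magic-sets rewriting with a full and connected SIPS, the search for a decidable closed class above sticky \dpm\ cannot succeed in the form studied here. The purpose of that search can still be achieved: a chase with resumptions evaluates the rewritten query over a JWS program correctly and in polynomial time in data, with any SIPS.

Several questions remain. Corollary~\ref{co:noclass} does not cover all full SIPSs that are not connected. The degree of the polynomial in Theorem~\ref{th:main} depends on the rules and the query, and we have neither optimized it nor tested the algorithm experimentally. It would also be interesting to know whether every JWS program without a finite universal model can play the role of rule~(\ref{r:next}) in an undecidability proof.

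\begin{thebibliography}{99}
\bibitem{alviano} M. Alviano, N. Leone, M. Manna, G. Terracina and P. Veltri. Magic-Sets for Datalog with Existential Quantifiers. \emph{Proc. Datalog 2.0}, 2012.
\bibitem{alvz} M. Alviano, N. Leone, P. Veltri and J. Zangari. Enhancing Magic Sets with an Application to Ontological Reasoning. \emph{TPLP}, 2019. arXiv:1907.08424.
\bibitem{br} C. Beeri and R. Ramakrishnan. On the Power of Magic. \emph{J. Logic Programming} 10, 1991.
\bibitem{bmt} M. Benedikt, B. Motik and E. Tsamoura. Goal-Driven Query Answering for Existential Rules with Equality. \emph{Proc. AAAI}, 2018. arXiv:1711.05227.
\bibitem{bm} L. Bertossi and M. Milani. Extending Sticky-\dpm\ via Finite-Position Selection Functions: Tractability, Algorithms, and Optimization. arXiv:2108.00903, 2021.
\bibitem{cgp} A. Cal\`i, G. Gottlob and A. Pieris. Towards More Expressive Ontology Languages: The Query Answering Problem. \emph{Artificial Intelligence} 193, 2012.
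\bibitem{fagin} R. Fagin, P. Kolaitis, R. Miller and L. Popa. Data Exchange: Semantics and Query Answering. \emph{Theoretical Computer Science} 336, 2005.
\bibitem{gmm} G. Gottlob, M. Manna and C. Marte. Dyadic Existential Rules. \emph{TPLP}, 2024.
\bibitem{kr} M. Kr\"otzsch and S. Rudolph. Extending Decidable Existential Rules by Joining Acyclicity and Guardedness. \emph{Proc. IJCAI}, 2011.
\bibitem{leone} N. Leone, M. Manna, G. Terracina and P. Veltri. Efficiently Computable Datalog$^\exists$ Programs. \emph{Proc. KR}, 2012.
\bibitem{marnette} B. Marnette. Generalized Schema-Mappings: From Termination to Tractability. \emph{Proc. PODS}, 2009.
\bibitem{mb} M. Milani and L. Bertossi. Extending Weakly-Sticky \dpm: Query-Answering Tractability and Optimizations. arXiv:1607.02682, 2016.
\bibitem{hybrid} M. Milani, A. Cal\`i and L. Bertossi. A Hybrid Approach to Query Answering under Expressive \dpm. arXiv:1604.06770, 2016.
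\bibitem{minsky} M. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{tm} E. Tsamoura and B. Motik. Goal-Driven Query Answering over First- and Second-Order Dependencies with Equality. arXiv:2412.09125, 2024.
\bibitem{ullman} J. Ullman. \emph{Principles of Database and Knowledge-Base Systems}, Vol.~II. Computer Science Press, 1989.
\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\proofof{Lemma~\ref{lm:jws}}
(a) By induction on the chase, a null with outermost symbol $f_Z$ occurs only at positions in $T(Z)$. Suppose that such a null is an argument of an invented term $f_{Z'}(\bar t)$. The frontier variable that carried it has all its body positions in $T(Z)$, so there is an edge from $Z$ to $Z'$. A null of depth $k$ therefore yields a walk through $k$ nodes that ends at the $\exists$-variable inventing it. If $k>d$, the walk repeats a node. That $\exists$-variable is then on, or reachable from, a cycle, and the null occurs at no finite-existential position.

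(b) We use induction on the chase, the claim being trivial for $A\in D$. Let $A$ be the result of $(\sigma,\theta)$. By $(**)$, all unmarked body variables have values in $F$. Thus all terms at unmarked positions of the instantiated body are $F$-named, and its atoms are in $\ch_F(\PP)$ by induction. A repeated variable is either unmarked, or has a shallow value by (a). So $(\sigma,\theta)$ is an $F$-trigger.\bx

\medskip
The next lemma says that the rewriting needs no additional joined values to answer a call. A \emph{scheme} is either the ordered query $A_1,\ldots,A_n$, or a guard $g$ with an ordered rule body $A_1,\ldots,A_n$ from Definition~\ref{df:magic}. For the query, conditions on $g$ are omitted. Put $c_i:=\mg^{\beta_i}(A_i)$.

For $0\le k\le n$, an assignment $\theta$ of the variables of $g,A_1,\ldots,A_k$ is \emph{$F$-admissible up to $k$} if:
\begin{itemize}
\item $\theta(g)\in\ch_F(\PP_m)$ and $\theta(A_1),\ldots,\theta(A_k)\in\ch_F(\PP)$; and
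\item $\theta(X)$ is $F$-named for each assigned variable $X$ that occurs in $g$ or is repeated in $A_1,\ldots,A_n$.
\end{itemize}

\begin{lemma}\label{lm:transfer}\em
The following hold for every program, CQ, SIPS, $d$ and $F$.
\begin{itemize}
\item[(a)] If $A\in\ch_F(\PP)$ matches a magic atom $c\in\ch_F(\PP_m)$ with $F$-named arguments, then $A\in\ch_F(\PP_m)$.
\item[(b)] Let $\theta$ be $F$-admissible up to $k$. Then $\ch_F(\PP_m)$ contains $\theta(A_1),\ldots,\theta(A_k)$. If $k<n$, it contains $\theta(c_{k+1})$, whose arguments are $F$-named. If $k=n$ and the scheme comes from a rule $\sigma$, it contains the result of $(\sigma,\theta)$ and, for existential $\sigma$, the atom $\nit{fire}_\sigma(\theta(\bar X))$.\bx
\end{itemize}
\end{lemma}

\proofof{Lemma~\ref{lm:transfer}}
We first prove (b), assuming that (a) holds for the atoms $\theta(A_1),\ldots,\theta(A_k)$. Let $0\le j\le k$. A variable repeated in $g,A_1,\ldots,A_j$ occurs in $g$ or is repeated in the original body, so its value is $F$-named. For $j<n$, a variable of $c_{j+1}$ occurs in $g$, or in both $A_{j+1}$ and an earlier atom. Its value is therefore $F$-named too.

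Suppose that $\theta$ maps $g,A_1,\ldots,A_j$ into $\ch_F(\PP_m)$, as it does for $j=0$. If $j<n$, the magic rule for $c_{j+1}$ gives an $F$-trigger, and so $\theta(c_{j+1})\in\ch_F(\PP_m)$. If moreover $j<k$, then (a) gives $\theta(A_{j+1})\in\ch_F(\PP_m)$. By induction we reach $j=k$. If $k=n$ and the scheme comes from a rule, the rule with body $g,A_1,\ldots,A_n$ gives an $F$-trigger. So does the rule with body $\nit{fire}_\sigma(\bar X)$, if present, since it has no repeated variable. This proves (b) under the assumption.

We now prove (a) by induction on the stage at which $A$ enters $\ch_F(\PP)$. The case $A\in D$ is trivial. Otherwise $A$ is the result of an $F$-trigger $(\sigma,\theta)$ whose body atoms entered earlier. Let $c=\mg^\alpha(A)$.

If $\alpha$ binds the position of an $\exists$-variable of $\sigma$, then $c$ contains a null whose birth atom is $A$. Birth atoms are the same in $\PP$ and $\PP_m$, so $A\in\ch_F(\PP_m)$ by $(*)$. Otherwise $\sigma$ and $\alpha$ have a scheme with $\theta(g)=c$, and $\theta$ is $F$-admissible up to $n$. The induction hypothesis supplies the assumption needed for (b), which gives $A\in\ch_F(\PP_m)$.\bx

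\proofof{Proposition~\ref{pr:correct}}
A simultaneous induction on $\ch(\PP_m)$ establishes three facts. Every magic atom is a call. Every atom $\nit{fire}_\sigma(\bar t)$ lists the frontier values of a trigger of $\sigma$ on $\ch(\PP)$ whose result matches a call. Every atom over the original schema is in $\ch(\PP)$, and is in $D$ or matches a call. In the last two facts, the call is the instantiated guard.

For the converse directions, let $F$ contain all terms. Induction on the calls, using Lemma~\ref{lm:transfer}(b), shows that they all belong to $\ch(\PP_m)$. This proves (a). Lemma~\ref{lm:transfer}(a) then gives (b), and Lemma~\ref{lm:transfer}(b) for the query scheme gives (c).\bx

\proofof{Theorem~\ref{th:undec}}
A \emph{counter system} is a finite set $\Delta$ of tuples $(u,o_1,o_2,u')$, with states $u,u'$ and operations $o_1,o_2\in\{\nit{inc},\nit{dec},\nit{zero}\}$. Such a tuple moves from state $u$ to state $u'$, applying $o_1$ to the first counter and $o_2$ to the second. Here $\nit{inc}$ adds one, $\nit{dec}$ subtracts one from a positive value, and $\nit{zero}$ applies only to $0$ and leaves it unchanged.

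It is r.e.-complete whether $(\nit{halt},0,0)$ is reachable from $(\nit{start},0,0)$. To see this, take a two-counter machine started with empty counters~\cite{minsky}, and make it empty them before halting. Double the counter values, and simulate each transition by two moves through a fresh state. On each counter, an increment, a decrement or a successful zero test is done twice, and an unchanged counter undergoes $\nit{inc}$ followed by $\nit{dec}$. We may also assume that $(\nit{halt},\nit{zero},\nit{zero},\nit{halt})\in\Delta$.

Let $D_\Delta$ consist of $\nit{next}(\nit{inc},\nit{dec},0,1)$, $\nit{op}(\nit{zero},0,0)$, and a $\delta$-fact for each tuple of $\Delta$. Rule~(\ref{r:next}) produces a chain of distinct terms $t_0=0,t_1=1,t_2,\ldots$. The $\nit{op}$-atoms in the chase are exactly
\[
\nit{op}(\nit{inc},t_i,t_{i+1}),\quad\nit{op}(\nit{dec},t_{i+1},t_i)\quad(i\ge0),\qquad\nit{op}(\nit{zero},t_0,t_0).
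\]
Identifying $t_i$ with $i$, the assignments that satisfy $\nit{Move}$ are exactly the moves of $\Delta$. Entailment is always r.e., so it remains to prove hardness in each case.

\smallskip\noindent\emph{Cases (a)--(c).}
We use $D_\Delta$, rules (\ref{r:next})--(\ref{r:step}), and one rule for $\nit{run}$. In (a), that rule is (\ref{r:run}). In (b), it is
\[
\nit{step}(\bar C,\bar C',O_1,O_2),\ \nit{run}(\bar C',\bar C,O_1,O_2)\rightarrow\nit{run}(\bar C,\bar C',O_1,O_2).
\]
The SIPS in (b) binds all it can, except for the last five positions of this $\nit{run}$ body atom. The rules are rectified, and are sticky for the reason given in Example~\ref{ex:machine}. In (c), the rule is
\[
\nit{step}(\bar C,\bar C',O_1,O_2),\ \nit{run}(\bar C'),\ \nit{fin}(\bar C')\rightarrow\nit{run}(\bar C).
\]
These rules are rectified. They are WS because every repeated variable occurs in $\delta$ or $\nit{fin}$, and these predicates occur in no head.

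The query is the $\nit{run}$-atom with first arguments $\nit{start},0,0$ and distinct existential variables at any remaining positions. It calls $\nit{run}$ with exactly the first three positions bound. Under this adornment, the $\nit{step}$-atom is placed first in the rule for $\nit{run}$. In (a) this follows from connectedness, because the other body atom has no available variable. In all three cases, both $\nit{step}$ and $\nit{run}$ are then called with exactly their first three positions bound.

No other rule has $\nit{step}$ or $\nit{run}$ in its body. A call to $\nit{run}$ on a configuration produces a call to $\nit{step}$ on that configuration, and calls to $\nit{run}$ on its successors. So the calls to either predicate are exactly the reachable configurations. Put
\[
G:=\nit{step}(\nit{halt},0,0,\nit{halt},0,0,\nit{zero},\nit{zero}).
\]
This fact is in $\ch(\PP)$ but not in $D_\Delta$. By Proposition~\ref{pr:correct}(b), $\PP_m$ entails $G$ if and only if $(\nit{halt},0,0)$ is reachable.

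\smallskip\noindent\emph{Case (d).}
We use (\ref{r:next})--(\ref{r:dec}) and $q(\bar C)\rightarrow p(\bar C)$, with the database $D_\Delta\cup\{q(\nit{halt},0,0)\}$. The first query is the Boolean CQ with body $\nit{Move},p(\bar C'),p(\bar C)$. Write $h$ for $\mg\_p^{\nit{bbb}}$. The rules of $\PP_m$ that mention $p$ or $h$ are
\begin{align*}
\nit{Move}&\rightarrow h(\bar C'), & \nit{Move},\,p(\bar C')&\rightarrow h(\bar C),\\
h(\bar C)&\rightarrow\mg\_q^{\nit{bbb}}(\bar C), & h(\bar C),\,q(\bar C)&\rightarrow p(\bar C).
\end{align*}
By Proposition~\ref{pr:correct}(c), $\nit{Move}$ still defines exactly the moves of $\Delta$ in $\ch(\PP_m)$. The first query is satisfied with $\bar C=\bar C'=(\nit{halt},0,0)$, so $G:=p(\nit{halt},0,0)$ is in $\ch(\PP_m)$. It is not in the database.

Now rewrite $\PP_m$ for the query $p(\nit{start},0,0)$. A call to $p$ on a configuration produces a call to $h$ on the same configuration. Through the rule $\nit{Move},p(\bar C')\rightarrow h(\bar C)$, this produces calls to $p$ on exactly its successors. All these calls are fully bound. There are no other calls to $p$ or $h$, because $\mg\_q^{\nit{bbb}}$ occurs in no body and is never called. Thus the calls to $p$ are the reachable configurations. By Proposition~\ref{pr:correct}(b), applied to $\PP_m$, the twice-rewritten program entails $G$ if and only if $(\nit{halt},0,0)$ is reachable.\bx

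\medskip
For the algorithm, let $I_j$ be the instance after $j$ resumptions. We call the execution of Step~2 that produces it \emph{round $j$}.

\begin{lemma}\label{lm:alg}\em
Run $\QAA_d$ with $m$ resumptions on an arbitrary program $\PP$.
\begin{itemize}
\item[(a)] The run terminates, and $I_m\subseteq\ch(\PP)$. Let $D'$ be the set of facts of $D$ that are used by some trigger on $\ch(\PP)$. For fixed rules, query, $d$ and $m$, the number of added atoms is polynomial in $|D'|$, and the time is polynomial in $|D|$.
\item[(b)] Let $|F|\le m$, and let $E\subseteq\ch_F(\PP)$ be a finite set of atoms with $F$-named arguments. Some map $\varphi$ on terms that fixes all shallow terms satisfies $\varphi(E)\subseteq I_m$.\bx
\end{itemize}
\end{lemma}

\proofof{Lemma~\ref{lm:alg}}
(a) Only results of triggers are added, so $I_m\subseteq\ch(\PP)$. Their terms are built from the constants of the rules and of $D'$. For fixed $d$, the number of such shallow terms is polynomial in $|D'|$.

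Let the rules have $r$ predicates, all of arity at most $a\ge1$. Suppose that at most $k$ frozen terms can occur in results during a round. The atoms added in that round are pairwise non-isomorphic, so there are at most $r(k+a)^a$ of them. For the next round, $k$ grows by at most $ar(k+a)^a$. Iterating over the $m+1$ rounds proves termination and the size bound. Enumerating triggers and evaluating the query take polynomial time.

(b) Choose a finite sequence of $F$-triggers that generates a superset of $E$ from $D$, each trigger adding a new atom. We follow this sequence. At each point, let $j\le m$ be the number of deep terms of $F$ that have occurred so far. We maintain two properties:
\begin{itemize}
\item $\varphi$ fixes all shallow terms and is defined on those $j$ terms. All its values are frozen in round $j$.
\item Each atom $A$ obtained so far has a \emph{copy} in $I_j$. This is an atom with the same predicate that holds $\varphi(t)$ wherever $A$ holds an $F$-named term $t$.
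\end{itemize}
Initially, the facts of $D$ are their own copies.

Let $(\sigma,\theta)$ be the next trigger, with result $A$. Define $\theta'$ by matching each body atom of $\sigma$ to the copy of its $\theta$-image. This is consistent: constants are preserved, and every occurrence of a repeated variable $X$ receives $\varphi(\theta(X))$. So $(\sigma,\theta')$ is a trigger on $I_j$. Since round $j$ has ended, its result is isomorphic to some $B\in I_j$, relative to the terms frozen in that round. The isomorphism preserves frozen arguments, so $B$ meets the requirement for a copy of $A$ at all non-existential positions.

It remains to consider the nulls invented by $(\sigma,\theta)$, if any. They all have the same depth. They have not occurred before, by $(*)$ and because $A$ is new. If they are shallow, so are all frontier values. Then $\theta'$ agrees with $\theta$ on the frontier, and $B=A$.

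If they are deep, define $\varphi(t)$, for each invented $t\in F$, as the term of $B$ at a position of $t$ in $A$. This is well defined, since isomorphisms preserve equalities between arguments. Now $B$ is a copy of $A$. If there is such a $t$, then $j$ increases, and all terms of $B$ are frozen in the new round. Earlier copies remain present and frozen terms remain frozen, so both properties are maintained.

At the end, the copy of each $A\in E$ is $\varphi(A)$, because all its arguments are $F$-named.\bx

\proofof{Theorem~\ref{th:main}}
Soundness, and the claim that added atoms match calls, follow from Lemma~\ref{lm:alg}(a) and Proposition~\ref{pr:correct}.

For completeness, let $\theta$ satisfy $\QQ$ in $\ch(\PP)$ with a shallow answer tuple. Let $F$ be the set of values of $\theta$, so that $|F|\le M_\QQ$. Since $\PP$ is $d$-sticky, $\theta$ maps every query atom into $\ch_F(\PP)$. It is therefore $F$-admissible for the whole query scheme. By Lemma~\ref{lm:transfer}(b), it maps every query atom into $\ch_F(\PP_m)$. Lemma~\ref{lm:alg}(b), applied to $\PP_m$, gives a map $\varphi$ such that $\varphi\circ\theta$ satisfies $\QQ$ in $I_{M_\QQ}$ with the same answer tuple.

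Finally, in every body of $\PP_m$, an atom over the original schema is preceded by the body of its own magic rule. Hence every fact of $D$ used by a trigger on $\ch(\PP_m)$ matches a call. The bounds now follow from Lemma~\ref{lm:alg}(a).\bx

\proofof{Theorem~\ref{th:all}}
Say that $F$ \emph{supports} an atom if the atom is in $\ch_F(\PP_m)$ and its arguments are $F$-named. This property passes to supersets of $F$. For a call $c$ with predicate $\mg\_p^\alpha$, let $\mu(c)\le w$ be the number of positions of $p$ that are free in $\alpha$ and unmarked in $\PP^r$.

We show by induction on the calls that every call $c$ has a support of size at most $M_\QQ+w-\mu(c)$.

Suppose that $c$ is produced by a magic rule of the query, under an assignment $\theta$. Let $F$ be the set of values of $\theta$, which has size at most $M_\QQ$. By Lemma~\ref{lm:jws}(b), $\theta$ is $F$-admissible. By Lemma~\ref{lm:transfer}(b), $F$ supports $c$.

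Next, suppose that $c'=\theta(c_i)$ is produced from $c=\theta(g)$ by a magic rule $g,A_1,\ldots,A_{i-1}\rightarrow c_i$ of a rule $\sigma$. Let $F$ be the support of $c$ given by induction. Let $V$ be the set of unmarked variables of $\sigma$ that occur in $A_1,\ldots,A_{i-1}$ but not in $g$, and put $F':=F\cup\theta(V)$.

We first bound $|F'|$. Since the SIPS is full, the free unmarked positions of $A_i$ hold variables that occur in none of $g,A_1,\ldots,A_{i-1}$. These variables are unmarked by $(**)$, and pairwise distinct because $\sigma$ is rectified. Together with $V$, they give $|V|+\mu(c')$ distinct unmarked variables outside $g$. By $(**)$, each occurs at an unmarked head position. That position is free, since the variable is not in $g$. Therefore
\[
|V|+\mu(c')\le\mu(c),\qquad\text{and so}\qquad |F'|\le M_\QQ+w-\mu(c').
\]

We now check that $\theta$ is $F'$-admissible up to $i-1$. The variables of $g$, and the unmarked variables of $A_1,\ldots,A_{i-1}$, have $F'$-named values. So all terms at unmarked positions of $\theta(A_1),\ldots,\theta(A_{i-1})$ are $F'$-named, and these atoms are in $\ch_{F'}(\PP)$ by Lemma~\ref{lm:jws}(b). Consider any remaining assigned variable that is repeated in $\sigma$. It is marked and outside $g$, and the first atom containing it is among $A_1,\ldots,A_{i-1}$. Since the SIPS is cautious, its value is shallow by Lemma~\ref{lm:jws}(a). Thus $\theta$ is admissible, and $F'$ supports $c'$ by Lemma~\ref{lm:transfer}(b). This completes the induction.

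Facts of $D$ have empty support. Every other non-magic atom of $\ch(\PP_m)$ is the result, or the $\nit{fire}$-atom, of a trigger $(\sigma,\theta)$ on $\ch(\PP)$ for which $\theta(g)$ is a call in some scheme of $\sigma$. Add to the support of that call the values of all variables of $\sigma$, including its $\exists$-variables. By Lemmas~\ref{lm:jws}(b) and~\ref{lm:transfer}(b), this gives a support of size at most $M_\QQ+w+v$.

The image of $\QQ'$ under a satisfying assignment in $\ch(\PP_m)$ has at most $\ell$ atoms. They therefore have a common support of size at most $\ell(M_\QQ+w+v)$. Lemma~\ref{lm:alg} gives completeness, soundness and the time bound.\bx

\proofof{Theorem~\ref{th:closed}}
It suffices to consider values of $d$ that are at least the number of $\exists$-variables, since the answers for smaller values are obtained by discarding tuples. JWS rule sets then belong to $\mc{T}$ by Theorem~\ref{th:main}.

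Let $\PP^r\in\mc{T}$, and let the SIPS be finitary. By Lemma~\ref{lm:jws}(a) and induction, all arguments of calls are shallow. In each magic rule, regard the conjunction of the non-magic atoms as a CQ, whose free variables are those shared with the guard or the head. Replace this conjunction by the table of its $\ans_d$-answers over $\PP$. No call is lost, since every assignment that produces a call gives shallow values to those variables. We obtain a fixed Datalog program over tables computable in polynomial time. So the calls are computable in polynomial time.

Now fix a CQ $\QQ'$ over the schema of $\PP_m$. We express membership in $\ch(\PP_m)$ for each of its atoms in terms of $D$, the calls and $\ch(\PP)$. For magic atoms and atoms over the original schema, use Proposition~\ref{pr:correct}(a) and (b). For a $\nit{fire}_\sigma$-atom, use the disjunction of the bodies of its rules, with the guard evaluated over the calls, the other atoms evaluated in $\ch(\PP)$, and the non-frontier variables existentially quantified. This is exact by Proposition~\ref{pr:correct} and Lemma~\ref{lm:transfer}(b).

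After distributing the disjunctions, $\QQ'$ becomes a fixed union of CQs over $D$, the calls and $\ch(\PP)$. In each disjunct, the answer variables and the variables of the first two kinds of atoms range over shallow terms. The conjunction of the atoms of the third kind can therefore be replaced by its $\ans_d$-table on those of these variables that it contains. Evaluating the resulting union computes $\ans_d(\QQ',\PP_m)$ in polynomial time.\bx

\section{Discussion}

\subsection{Other Forms of the Rewriting}

Cases (a)--(c) of Theorem~\ref{th:undec} use only the definition of the calls and Proposition~\ref{pr:correct}(b) for facts over constants. They therefore hold for any rewriting that derives, over the original schema, exactly the database facts and the entailed facts that match a call. Introducing supplementary predicates, for example, does not avoid them. Case (d) does depend on the form of the rules in Definition~\ref{df:magic}, because those rules are the input of the second rewriting.

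\subsection{Connection with Query Compilation}

Corollary~\ref{co:noclass} does not concern arbitrary transformations that preserve the answers to one query. For instance, partial grounding followed by query rewriting~\cite{hybrid} turns a WS program and a CQ into a union of CQs over the database. Such a method does not compute the calls. Theorem~\ref{th:main} takes a different route: it keeps the magic-sets program as it is, and explores only a finite part of its calls.

\end{document}
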